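# THE NUMBER OF STAGES NEEDED TO ATTAIN THE MINIMAX RISK IN THE MULTI-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bernoulli multi-armed bandit with a fixed number of alternatives is considered on a long time interval $T$. The control is split into $r$ stages whose sizes may depend on the data. It is proved that the $r$-stage minimax risk is asymptotically equal to the minimax risk of one-by-one control if and only if $r-\log_2\ln T\to+\infty$. When this difference is bounded from below, the risk divided by $T^{1/2}$ is asymptotically a continuous function of it, which is expressed through a Gaussian problem. Moreover, every strategy can be replaced by one with $\log_2\ln T+O(\varepsilon^{-1}\ln\varepsilon^{-1})$ stages whose loss, at every parameter, is at most $1+\varepsilon$ times the original loss plus $\varepsilon T^{1/2}$.

**Keywords:** multi-armed bandit, minimax control, parallel processing, batched bandit, sharp threshold

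## 1. INTRODUCTION

Suppose that $T$ items, such as data packages or patients, are to be handled by $K\ge2$ alternative methods. The $\ell$-th method succeeds with an unknown probability $p_\ell$, and the expected number of successes is to be made large. If the items are handled one by one, the minimax risk has the order $T^{1/2}$ (Vogel, 1960). If they are handled in $r$ successive groups, each processed in parallel, the work is finished much sooner, but the risk grows. We ask how many stages make this growth negligible.

Kolnogorov and Melnikova (2007) studied elimination strategies with a fixed number $r$ of stages. They found a risk of the order $T^\alpha$, $\alpha=2^{r-1}/(2^r-1)$, up to a power of $\ln T$. They recommended these strategies for parallel systems because the risk approaches Vogel's bound already for moderate $r$.

Later work confirmed this for the order of the risk. Cesa-Bianchi *et al.* (2013) nearly reached the order $T^{1/2}$ with $O(\ln\ln T)$ switches. Perchet *et al.* (2016) reached it for $K=2$ with about $\log_2\ln T$ stages, and gave lower bounds for stage sizes fixed in advance. Gao *et al.* (2019) treated any $K$ and data-dependent sizes. Their lower bound for such sizes contains a factor $r^{-2}$, so near $r=\log_2\ln T$ it is weaker than Vogel's. These results leave at least a constant factor undetermined, and so cannot decide whether parallel processing is free of charge.

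Exact limits are known for close distributions, whose means differ by $O(T^{-1/2})$; see Kolnogorov (2017), Fan and Glynn (2021), Hirano and Porter (2023) and Adusumilli (2025). On the whole parameter set, however, the stages must also protect against all larger differences, and the number of scales involved grows with $T$.

In the present paper the minimax risk over all $r$-stage strategies is found up to a factor $1+o(1)$, for fixed $K$ and $r\ge\log_2\ln T-O(1)$. It is governed by the single number $s=r-\log_2\ln T$. The limiting ratio of this risk to the one-by-one risk exceeds 1 for every finite $s$ and tends to 1 as $s\to+\infty$.

Section 2 states the results, Section 3 contains the proofs, and Section 4 discusses them.

## 2. ASYMPTOTIC ESTIMATES OF THE MINIMAX RISK AND OF THE NUMBER OF STAGES

Fix $K\ge2$ and $0<\Delta W\le1$, and let
$$\Theta=\{\theta=(p_1,\dots,p_K)\in[0,1]^K:\ |p_\ell-p_k|\le\Delta W\text{ for all }\ell,k\}.$$
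An *$r$-stage strategy* $\pi$ decides at the beginning of each stage how many items are given to each alternative. The decision may depend on the results of earlier stages and on independent randomization. Empty stages are allowed, and all $T$ items must be used after $r$ stages. With $\xi_t\in\{0,1\}$ denoting the result for the $t$-th item, put
$$L_T(\pi,\theta)=T\max_\ell p_\ell-\sum_{t=1}^T\mathbf E_{\pi,\theta}\,\xi_t,\qquad R_T(r)=\inf_\pi\sup_\Theta L_T(\pi,\theta).$$
The minimax risk of one-by-one control is $R_T=R_T(T)$. Let $V=1/4$ be the maximal variance of $\xi_t$. The letter $C$ denotes positive constants depending only on $K$.

The answer is expressed through the *Gaussian model*. Here a total amount 1 is distributed in $m$ stages. A real amount $n>0$ given to alternative $\ell$ yields an observation with law $\mathcal N(\mu_\ell,1/n)$. It costs $n\Delta_\ell$, where $\Delta_\ell=\mu^*-\mu_\ell$ is the *gap* and $\mu^*=\max_k\mu_k$. Let $G_K(m,B)$ be the minimax risk of this model on the cube $Q(B)=[-B,B]^K$.

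**Theorem 2.1.** For every real $s$ there exists a finite limit
$$\Psi_K(s)=\lim_{m\to\infty}G_K\big(m,\exp 2^{m-s-1}\big).$$
The function $\Psi_K$ is continuous and nonincreasing. For every real $s_0$,
$$\lim_{T\to\infty}\ \sup_{r\ge\log_2\ln T+s_0}\left|\frac{R_T(r)}{(VT)^{1/2}}-\Psi_K(r-\log_2\ln T)\right|=0.\tag{1}$$
In particular, $R_T/(VT)^{1/2}\to\rho_K:=\Psi_K(+\infty)>0$.

**Theorem 2.2.** The strict inequality $\Psi_K(s)>\rho_K$ holds for every real $s$. Furthermore,
$$\Psi_K(s)-\rho_K\le C\,\frac{\ln s}{s}\quad(s\ge2),\qquad \ln\Psi_K(s)\sim2^{-s-1}\quad(s\to-\infty).\tag{2}$$
Consequently, for any sequence $r=r_T$,
$$R_T(r_T)/R_T\to1\quad\text{if and only if}\quad r_T-\log_2\ln T\to+\infty.$$
The ratio is bounded if and only if $r_T-\log_2\ln T$ is bounded from below.

The function $\Psi_K$ does not depend on $\Delta W$. For $\alpha=2^{r-1}/(2^r-1)$ and bounded $s$ we have $T^\alpha\sim T^{1/2}\exp2^{-s-1}$. So by (2), $\Psi_K$ joins the power law of Kolnogorov and Melnikova at one end to the exact constant in Vogel's bound at the other.

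The same number of stages suffices for matching any strategy, minimax or not.

**Theorem 2.3.** Let $T\ge3$ and $0<\varepsilon\le1/2$. For every strategy $\pi_0$ there is a strategy $\pi$ with at most $\log_2\ln T+C\varepsilon^{-1}\ln\varepsilon^{-1}$ stages such that
$$L_T(\pi,\theta)\le(1+\varepsilon)L_T(\pi_0,\theta)+\varepsilon(VT)^{1/2}\quad\text{for all }\theta\in[0,1]^K.\tag{3}$$
A power of $\varepsilon^{-1}$ is unavoidable: if $K=2$ and $T\ge\varepsilon^{-1}$, there is a $\pi_0$ for which (3) requires at least $C^{-1}\varepsilon^{-1/2}$ stages.

The idea behind Theorem 2.1 is that, in suitable units, one stage can reduce an uncertainty $B$ in the means to about $B^{1/2}$, and no further. Hence the last $m$ stages face the Gaussian problem with $\ln B\approx2^{m-s-1}$. This determines $B$ only up to a factor $B^{o(1)}$. To show that such a factor does not matter, we run an optimal strategy with a different rescaling at every stage. For the strict inequality in Theorem 2.2, we improve a strategy at all unfavourable parameters at once by an additional look inside its last long stage.

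## 3. PROOFS

### 3.1 Auxiliary estimates

We write the Bernoulli model in the units of the Gaussian one. Put $\mu_\ell=2T^{1/2}(p_\ell-1/2)$. A group of $N$ items is an *amount* $n=N/T$, its mean result $\bar\xi$ is recorded as $X=2T^{1/2}(\bar\xi-1/2)$, and losses are divided by $(VT)^{1/2}$. In both models an amount $n$ then costs $n\Delta_\ell$, and
$$\mathbf P(|X-\mu_\ell|>x)\le2\exp(-nx^2/2).\tag{4}$$
Bernoulli gaps do not exceed $2T^{1/2}$. The set $\Theta$ contains $Q(B_T)$ with $B_T=\Delta W\,T^{1/2}/2$, and on this cube all $p_\ell$ lie in $[1/4,3/4]$.

Two conventions are used. A plan that prescribes a total amount above 1 is cut off at 1, which cannot increase the loss. Several independent observations of one alternative may be taken in one stage, which by sufficiency does not change the model. We denote by $t_n$ the total amount used in the first $n$ stages.

**Lemma 3.1.** Let a procedure be run under laws $\mathbf P$ and $\mathbf P'$ that differ only in the means of the observations. In the Bernoulli model let all success probabilities lie in $[1/4,3/4]$. Suppose that on every path, up to a stopping time, the sum over observations of the amount times the squared difference of means is at most $\Sigma$. If an event $A$ and a variable $Y\in[0,M]$ are determined by that time, then
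$$\mathbf P(A)\le e^{2\Sigma}\,\mathbf P'(A)^{1/2},\tag{5}$$
$$\mathbf EY\le(eM)^{\sqrt\Sigma}\big(\mathbf E'Y+\sqrt\Sigma\big)\qquad\text{if }0<\Sigma<1.\tag{6}$$

*Proof.* Let $q>1$. For an amount $n$ and a difference of means $D$, the $q$-th moment of the likelihood ratio under $\mathbf P'$ is at most $\exp(q^2nD^2)$. For a Gaussian observation this is a direct calculation. For a single Bernoulli item the ratio is $1+\zeta$, where $\zeta$ has mean zero and range at most $\frac83|D|T^{-1/2}$. The bound then follows from $(1+\zeta)^q\le e^{q\zeta}$ and Hoeffding's lemma.

By successive conditioning, the stopped likelihood ratio $\Lambda$ satisfies $\mathbf E'\Lambda^q\le\exp(q^2\Sigma)$. Hölder's inequality gives
$$\mathbf EY\le e^{q\Sigma}M^{1/q}(\mathbf E'Y)^{1-1/q}.$$
For (5) take $q=2$. For (6) take $q=\Sigma^{-1/2}$ and use $y^{1-1/q}\le y+1/q$. ■

The next lemma limits the growth of the stages. Comparing data-dependent stages with a fixed sequence of times follows Gao *et al.* (2019). Here the error probabilities are made summable, so that no factor depending on the number of stages appears.

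**Lemma 3.2.** Let a strategy have loss at most $R$ on $Q(B)$, where $B\le B_T$ in the Bernoulli model. Let $\mu\in Q(B/2)$.

(a) Suppose $a>0$, $0<D\le B/2$ and $|\mu_j-\max_{\ell\ne j}\mu_\ell|\le D/2$. The probability that some stage begins with the accumulated amount of $j$ at most $D^{-2}$ and ends with the total amount above $a$ is at most $C(R/(aD))^{1/2}$.

(b) Suppose $n\ge1$, $g=B^{2^{-n}}\ge4$, $H\ge1$, and the two largest means differ by at most $g^2/(8H)$. Then
$$\mathbf P_\mu\big(t_n>(H/g)^2\big)\le C(R/H)^{1/2}.$$

*Proof.* (a) Consider the first stage that ends with the total above $a$. At its end either $j$ has received more than $a/2$, or the other alternatives together have. This splits the event into two parts. Both are determined before more than $D^{-2}$ of alternative $j$ has been observed.

If $\mu_j$ is lowered by $D$, the gap of $j$ is at least $D/2$, so the first part has probability at most $4R/(aD)$. If $\mu_j$ is raised by $D$, the same bound holds for the second part. Apply (5) with $\Sigma=1$.

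(b) The numbers $D_i=g^{2^i}/(4^iH)$, $0\le i\le n$, are nondecreasing, and $D_n\le B/2$. If $t_n>D_0^{-2}$, then for some $i<n$ we have $t_{n-i-1}\le D_{i+1}^{-2}$ and $t_{n-i}>D_i^{-2}$. Apply (a) to a best alternative with $D=D_{i+1}$ and $a=D_i^{-2}$. Since $aD=4^{i-1}H$, summation over $i$ gives the claim. ■

The following *screening* is a version of the learning stages of Kolnogorov and Melnikova (2007). Let $d_0\ge2$, $d_{j+1}\ge4d_j$, and let all gaps be at most $d_n$. The steps are numbered $j=n-1,\dots,0$.

**Step $j$.** Each surviving alternative receives the amount $2^{10}d_j^{-2}\ln d_{j+1}$, which yields an estimate $\hat\mu_{\ell j}$. An alternative with the largest estimate is the *leader*. Put $c_j=\max_\ell\hat\mu_{\ell j}-d_j/2$ and drop all alternatives with $\hat\mu_{\ell j}<c_j$.

In the Bernoulli model the steps with $d_j\ge2T^{1/2}$ are omitted. The remaining amounts exceed $1/T$, so rounding up to whole items at most doubles them.

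For the analysis, define the *corrected run* by replacing each $\hat\mu_{\ell j}$ with the nearest point of $[\mu_\ell-d_j/16,\mu_\ell+d_j/16]$. The following properties of the corrected run are immediate. Best alternatives are never dropped. After step $j$ all survivors $\ell$ satisfy
$$\Delta_\ell\le d_j,\qquad|\mu_\ell-c_j|\le d_j,\tag{7}$$
and
$$\Delta_{\rm leader}\le d_j/8,\qquad\mu^*-c_j\ge7d_j/16.\tag{8}$$
If $\ell$ is dropped at step $j$ and $\hat\Delta_\ell=\max_k\hat\mu_{kj}-\hat\mu_{\ell j}$, then
$$\tfrac34\hat\Delta_\ell\le\Delta_\ell\le\tfrac54\hat\Delta_\ell.\tag{9}$$

**Lemma 3.3.** Let a strategy contain the screening and never use an alternative after dropping it. Its loss is at most the expected loss outside the screening in the corrected run, plus
$$C\sum_jd_j^{-2}d_{j+1}\ln d_{j+1}.\tag{10}$$
If $d_j=4^jh\,g^{2^j}$ with $g\ge1$ and $d_0=gh\ge2$, then (10) is at most $Ch^{-1}\ln(g^2h)$.

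*Proof.* In the corrected run, the alternatives used at step $j$ have gaps at most $d_{j+1}$. So the loss at this step is at most a constant times the $j$-th term of (10). By (4), the true run first departs from the corrected one at step $j$ with probability at most $2Kd_{j+1}^{-2}$, and it loses at most $d_{j+1}$ afterwards. This contribution is also covered by (10). For the special sequence use $d_j^{-2}d_{j+1}=4^{1-j}/h$ and $\ln d_{j+1}\le C2^j\ln(g^2h)$. ■

We call (10) the *cost* of the screening, and call the special case the *$(g,h,n)$-screening*. From now on only corrected runs are considered.

Note also that
$$G_{K-1}(m,B)\le G_K(m,B).\tag{11}$$
Indeed, one may simulate an extra alternative with mean $-B$ and give the amounts intended for it to a real one.

The last lemma is a local Gaussian approximation of a standard kind; compare Hirano and Porter (2023).

**Lemma 3.4.** Fix $m$ and $B$, and let $T\to\infty$.

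(a) Suppose that the means of at most $K$ Bernoulli alternatives lie within $B$ of a known number $c$. There is an $m$-stage strategy with loss at most $G_K(m,B)+o(1)$, uniformly in $c$ and in the means.

(b) The $m$-stage Bernoulli minimax risk on $Q(B)$ is at least $G_K(m,B)-o(1)$.

*Proof.* Losses are at most $2B$ and there are at most $mK$ observations. So it suffices to reproduce each observation of one model in the other with a uniformly vanishing error in total variation, using an extra amount $o(1)$.

(a) Fix $\eta>0$. By rescaling and (11), the Gaussian model with variances $(1+\eta)/n$ has risk at most $(1+\eta)^{1/2}G_K(m,B)$ on the cube. When a nearly optimal strategy for it requests an amount $n>0$, take $N=\lceil nT+T^{1/2}\rceil$ items. The result $X$ has variance $vT/N$, where $v=4p_\ell(1-p_\ell)$. The number $c$ determines $\hat v\in[0,1]$ with $|\hat v-v|=O(T^{-1/2})$.

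Report $X-c$ plus independent centred normal noise of variance $(1+\eta)/n-\hat vT/N$, which is at least $\eta T/N$. An indicator function smoothed by this noise has third derivative at most $C(\eta T/N)^{-3/2}$. So Lindeberg's replacement of the $N$ summands by normal ones changes any probability by at most
$$CN(T^{1/2}/N)^3(\eta T/N)^{-3/2}=C\eta^{-3/2}N^{-1/2}=o(1).$$
The resulting normal law has the required mean, and its variance is correct up to a factor $1+o(1)$. Finally let $\eta\to0$.

(b) When a Bernoulli strategy requests $N$ items, take a Gaussian observation $X$ of amount $N/T$. If $N\ge T^{1/2}$, report as the number of successes the integer in $[0,N]$ nearest to $N/2+NX/(2T^{1/2})$, and place the successes at random. The error is $o(1)$ by the local limit theorem for the binomial law. If $N<T^{1/2}$, report tosses of a fair coin. The error is $o(1)$ by (6). ■

### 3.2 Imitation of a given strategy

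*Proof of Theorem 2.3.* Begin with the $(2,\varepsilon^{-2},n)$-screening, where $n\le\log_2\ln T+1$ is the least nonnegative integer with $2^{2^n}\ge T^{1/2}$. Its cost is at most $C\varepsilon$. Put $b=d_0=2\varepsilon^{-2}$, and set $\hat\Delta_\ell=b$ for the survivors. By (7) and (9), $\Delta_\ell\le\frac54\hat\Delta_\ell$ for all $\ell$.

Now run $\pi_0$ on fresh results, kept in a separate stock for each alternative. Such stocks were used for delayed observations by Joulani *et al.* (2013). Suppose that $\pi_0$ asks for the $\nu$-th result of $\ell$ and that it is not in stock.

- If $\nu\le bT/(\varepsilon\hat\Delta_\ell)$, spend one stage to bring the number of results of $\ell$ to $\lfloor(1+\varepsilon)\nu+\varepsilon T/\hat\Delta_\ell\rfloor$.
- Otherwise abandon $\pi_0$ and give all remaining items to a survivor.

For a given $\ell$, the second such request has $\nu>\varepsilon T/\hat\Delta_\ell$, and each later one is more than $1+\varepsilon$ times the preceding one. So $\ell$ takes at most $2+\ln(b\varepsilon^{-2})/\ln(1+\varepsilon)$ stages, which gives the stated number.

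Let $Y$ be the loss of the complete run of $\pi_0$ on the same sequences of results. In the corrected run the stocks cost at most $(1+\varepsilon)Y+\frac54K\varepsilon$. Only a dropped alternative can cause abandonment, and then $Y\ge3b/(4\varepsilon)$ by (9). The last stage therefore costs at most $b\le\frac43\varepsilon Y$.

This strategy may return to dropped alternatives, so one part of Lemma 3.3 has to be checked again. Suppose the true run first departs from the corrected one at step $j$, an event of probability at most $2Kd_{j+1}^{-2}$.

- Alternatives dropped before step $j$ still satisfy (9), so their stocks cost at most $(1+\varepsilon)Y+\frac54K\varepsilon$.
- All other alternatives have gaps at most $d_{j+1}$, and together they cost at most $d_{j+1}$ from then on.

Thus the total expected loss is at most $(1+3\varepsilon)\mathbf EY+C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ gives (3).

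For the converse we use the original units and the symmetric pair of Feldman (1962),
$$\theta_\pm=(1/2\pm a,\ 1/2\mp a),\qquad 2a=T^{-1/2}.$$
Let $S_t$ increase by 1 after a success of the first alternative or a failure of the second, and decrease by 1 otherwise. Under $\theta=(1/2,1/2)$, with expectation $\mathbf E_0$, this is a simple random walk for every strategy. The likelihood ratios of $\theta_\pm$ are
$$\Lambda_t^\pm=(1-1/T)^{t/2}\exp(\pm S_t\operatorname{artanh}2a),$$
so $|\Lambda_t^+-\Lambda_t^-|\ge T^{-1/2}|S_t|$ for $t<T$.

Let $\pi_0$ choose the first alternative when $S_t\ge0$ and the second otherwise. If $\pi$ gives item $t$ to alternative $\ell_t$, the sum of its losses at $\theta_\pm$ exceeds that of $\pi_0$ by at least
$$T^{-1}\sum_{t=0}^{T-1}\mathbf E_0\big[S_t^+\mathbf 1\{\ell_{t+1}=2\}+S_t^-\mathbf 1\{\ell_{t+1}=1\}\big],\tag{12}$$
where $S_t^\pm$ are the positive and negative parts.

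Condition on the beginning of a stage of $N$ items at time $t$. Put $l(i)=\mathbf E_0|S_{t+i}|-|S_t|$ and $l=l(N)\le N^{1/2}$. Then $\mathbf E_0S_{t+i}^\pm\ge l(i)/2\ge0$, and $l(N-i)\ge l-i^{1/2}\ge l/2$ for $1\le i\le l^2/4$. So the stage contributes at least $l^3/16-l/4$ to the sum in (12).

The expectations of $l$ over the $r$ stages add up to $\mathbf E_0|S_T|$, which lies between $(T/3)^{1/2}$ and $T^{1/2}$. By Jensen's inequality, (12) is at least $C^{-1}T^{1/2}r^{-2}-T^{-1/2}$. By (3) it is at most $3\varepsilon T^{1/2}$. Since $1/T\le\varepsilon$, the claim follows. ■

### 3.3 Estimation of the minimax risk

For $\lambda>0$ write $F_m(\lambda)=G_K(m,\exp(\lambda2^m))$. The value $\lambda=2^{-s-1}$ corresponds to $s$. For all large $m$,
$$C^{-1}e^\lambda\le F_m(\lambda)\le C(1+\lambda)e^\lambda.\tag{13}$$
The upper bound is given by the $(e^{2\lambda},2e^{-\lambda},m-1)$-screening followed by the use of a survivor. For the lower bound take $\mu=0$ and note that $t_m=1$. If $e^\lambda\ge4$, apply Lemma 3.2(b) with $n=m$ and $H=e^\lambda/2$. Otherwise apply Lemma 3.2(a) with $D=1$ and $a=1/2$.

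**Lemma 3.5.** Let $T\to\infty$ and $2^{-r-1}\ln T\to\lambda\in(0,\infty)$ along a sequence of pairs $(T,r)$. Let $\underline R$ and $\overline R$ be the lower and upper limits of $R_T(r)/(VT)^{1/2}$ along it. For $0<\varepsilon<\lambda$,
$$\limsup_mF_m(\lambda-\varepsilon)\le\underline R\le\overline R\le\liminf_mF_m(\lambda+\varepsilon).$$

*Proof.* For the upper bound use the $(g,h,r-m)$-screening with $g=\exp((\lambda+\varepsilon/2)2^m)$ and $h=\exp(\varepsilon2^{m-1})$. It is applicable because $g^{2^{r-m}}\ge2T^{1/2}$ for large $T$. By (7), Lemma 3.4(a) applies to the survivors with $c=c_0$ and $B=gh$. Hence
$$\overline R\le F_m(\lambda+\varepsilon)+Ch^{-1}\ln(g^2h),$$
and the last term vanishes as $m\to\infty$.

For the lower bound let $R>\underline R$. Along a subsequence take $r$-stage strategies $\pi$ with normalized risk at most $R$. Fix a large $m$ and put
$$n=r-m,\qquad g=B_T^{2^{-n}},\qquad b=\exp((\lambda-\varepsilon)2^m),\qquad H=(g/b)^{1/2}.$$
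Then $H\to\exp(\varepsilon2^{m-1})$ as $T\to\infty$. By Lemma 3.2(b), the event $A=\{t_n\le(Hb)^{-2}\}$ has probability $\mathbf P_0(A)\ge1-C(R/H)^{1/2}$ at $\mu=0$.

Define an $m$-stage strategy as follows. Without using any items, draw a history of the first $n$ stages of $\pi$ from $\mathbf P_0(\cdot\mid A)$. Then carry out the last $m$ stages of $\pi$, and assign the unused amount $t_n$ arbitrarily in the last one.

Let $\mu\in Q(b)$. Apply (6) to $\mathbf 1_A$ times the loss in the last $m$ stages, stopping the run if $A$ fails. Here $M=2b$ and $\Sigma=b^2(Hb)^{-2}=H^{-2}$. So the new strategy has loss at most
$$(2eb)^{1/H}(R+1/H)/\mathbf P_0(A)+2/b.$$
By Lemma 3.4(b), the upper limit of this expression as $T\to\infty$ is at least $F_m(\lambda-\varepsilon)$. As $m\to\infty$, that upper limit tends to $R$. ■

The two cubes in Lemma 3.5 differ in size by an unbounded factor. The next lemma shows that their risks are nevertheless close.

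**Lemma 3.6.** For every $\lambda>0$ and $0<\eta<1$ there is an $\varepsilon\in(0,\lambda)$ such that $F_m(\lambda+\varepsilon)\le F_m(\lambda-\varepsilon)+\eta$ for all large $m$.

*Proof.* For $\varepsilon\le\lambda/100$ put
$$x_k=\exp((\lambda-\varepsilon)2^k),\qquad\alpha_k=\exp(-3\varepsilon2^k),\qquad d_k=4^kx_k/\alpha_k.$$
Thus $x_{k+1}=x_k^2$ and $\alpha_{k+1}=\alpha_k^2$. Choose a large $k_0$, so that $d_k\le x_k^{1.1}$ for $k\ge k_0-1$ and all such $\varepsilon$. Then choose $\varepsilon$ so small that $(1-\alpha_{k_0})d_{k_0}\le1$; in particular $\alpha_{k_0}\ge1/2$. Below, $o(1)$ denotes quantities that vanish as $k_0\to\infty$, uniformly in $\varepsilon$, in large $m$ and in the means.

Let $\pi$ be an $m$-stage strategy with loss at most $R=F_m(\lambda-\varepsilon)+\eta/2$ on $Q(x_m)$. By (13), $R$ is bounded in terms of $\lambda$ and $K$. We construct a strategy for $\mu\in Q(\exp((\lambda+\varepsilon)2^m))$ that runs $\pi$ on transformed data. Number the stages backwards, $k=m-1,\dots,0$.

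*The fictitious parameter.* Each stage $k\ge k_0$ contains step $k$ of the screening with the thresholds $d_k$. The $k$-th term of (10) is at most $C(1+\lambda)2^{-k}$, so these steps cost $o(1)$. Let $\mathcal I_k$ be the set of survivors of step $k$. Let $\mathcal I_m$ contain all alternatives, and put $\mathcal I_k=\mathcal I_{k_0}$ for $k<k_0$.

Define increasing affine maps by $\phi_m(z)=\alpha_mz$ and
$$\phi_k(z)=\phi_{k+1}(c_k)+\alpha_k(z-c_k),\qquad k_0\le k<m,$$
$$\phi_k(z)=\phi_{k_0}(c_{k_0})+z-c_{k_0},\qquad k<k_0.$$
If $\ell$ is dropped at step $j\ge k_0$, put $\mu'_\ell=\phi_{j+1}(\hat\mu_{\ell j})$. This number is known at the end of stage $j$. For $\ell\in\mathcal I_{k_0}$ put $\mu'_\ell=\phi_0(\mu_\ell)$.

By (7), $|\phi_i(\mu_\ell)-\phi_{i+1}(\mu_\ell)|\le d_i$ for $\ell\in\mathcal I_i$ and $k_0\le i<m$. Also $|\phi_0(\mu_\ell)-\phi_{k_0}(\mu_\ell)|\le1$ for $\ell\in\mathcal I_{k_0}$. Summing these bounds, and adding the estimation error for a dropped alternative, we get
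$$|\mu'_\ell-\phi_k(\mu_\ell)|\le2d_{k-1}\qquad(\ell\in\mathcal I_k,\ k_0\le k\le m).\tag{14}$$
The case $k=m$ shows that $\mu'\in Q(x_m/2)$ for large $m$.

Let $*$ be a best alternative for $\mu$. If $\ell$ is dropped at step $j$, then $\mu'_\ell<\phi_{j+1}(c_j)$. So (8) and (14) give
$$\mu'_*-\mu'_\ell\ge\tfrac7{16}\alpha_jd_j-2d_{j-1}\ge\tfrac14\,4^jx_j\ge d_{k_0}/8.\tag{15}$$
Hence $*$ is also best for $\mu'$, and the gaps of $\mu'$ satisfy $\Delta'_\ell=\Delta_\ell$ on $\mathcal I_{k_0}$.

*The strategy.* Suppose that $\pi$ requests amounts $n_\ell$ at stage $k$.

- If $k\ge k_0$ and the accumulated requests would exceed $x_k^{-1.8}$, abandon $\pi$. Continue the screening down to step 1 and use a survivor at stage 0.
- If $k\ge k_0$ and this bound is respected, give each $\ell\in\mathcal I_{k+1}$ the amount $\alpha_k^2n_\ell$, separately from the screening.
- If $k<k_0$, give each $\ell\in\mathcal I_{k_0}$ the amount $n_\ell$. Give the other requested amounts to the leader of step $k_0$.

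For $\ell\in\mathcal I_k$ with observation $X$, report $\phi_k(X)$ to $\pi$. Its law is $\mathcal N(\phi_k(\mu_\ell),1/n_\ell)$. For the other alternatives report a simulated $\mathcal N(\mu'_\ell,1/n_\ell)$ variable. If $\pi$ is not abandoned, an amount of at most $x_{k_0}^{-1.8}$ remains unused. It goes to the leader at stage 0 and costs $o(1)$.

*The loss.* Condition on the screening estimates of the steps $k\ge k_0$. This fixes $\mu'$ and the maps $\phi_k$, and does not affect the other observations. Compare the run of $\pi$ on the reports with its true run at $\mu'$. By (14), the stages numbered $k$ and higher contribute to the sum in Lemma 3.1 at most
$$\Sigma_k=\sum_{i\ge k}4d_{i-1}^2x_i^{-1.8}\le8x_k^{-0.7},\qquad k\ge k_0.$$
The stages below $k_0$ contribute nothing.

For $k\ge k_0$ let $Y_k$ be the loss on the amounts $\alpha_k^2n_\ell$ at stage $k$. Let $Y$ be the loss on the requested amounts at the stages below $k_0$. These variables are zero after abandonment, and $Y_k\le d_{k+1}$, $Y\le d_{k_0}$. For $\ell\in\mathcal I_{k+1}$, (14) gives
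$$\alpha_k^2\Delta_\ell=\phi_{k+1}(\mu^*)-\phi_{k+1}(\mu_\ell)\le\Delta'_\ell+4d_k.$$
So $Y_k$ exceeds the loss of $\pi$ at $\mu'$ in stage $k$ by at most $4x_k^{-0.7}$. By (8) and (15), $Y$ does not exceed the loss of $\pi$ at $\mu'$ in the stages below $k_0$.

Apply (6) to each $Y_k$ with $\Sigma_k$, and to $Y$ with $\Sigma_{k_0}$. The factors $(ed_{k+1})^{\sqrt{\Sigma_k}}$ are $1+o(1)$ uniformly in $k\ge k_0$, and $\sum_{k\ge k_0}\sqrt{\Sigma_k}=o(1)$. Therefore
$$\mathbf E\Big(Y+\sum_kY_k\Big)\le R+o(1).$$

It remains to bound the loss in the stages below $k_0$ after abandonment. It is zero if $\mathcal I_{k_0}$ has one element. Otherwise the two largest coordinates of $\mu'$ differ by at most $d_{k_0}$. Apply Lemma 3.2(b) with $n=m-k$, $g=x_k$ and $H=x_k^{0.1}$. At $\mu'$, abandonment has probability at most
$$CR^{1/2}\sum_{k\ge k_0}x_k^{-0.05}=o(1).$$
By (6), its probability is also $o(1)$ in the actual run. By Lemma 3.3, the conditional expected loss in those stages is at most $C(1+\lambda)+d_1$, which does not grow with $k_0$.

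The total loss is thus $R+o(1)$, and a large $k_0$ proves the lemma. ■

*Proof of Theorem 2.1.* Sequences as in Lemma 3.5 exist for every $\lambda$, and $F_m$ is nondecreasing. Lemmas 3.5 and 3.6 therefore give
$$\limsup_mF_m(\lambda)\le\underline R\le\overline R\le\liminf_mF_m(\lambda).$$
So the limit $\Psi_K(s)$ exists, and $R_T(r)/(VT)^{1/2}\to\Psi_K(s)$ whenever $T\to\infty$ and $r-\log_2\ln T\to s$. The function $\Psi_K$ is nonincreasing. It is continuous by Lemma 3.6, and it is finite with $\rho_K>0$ by (13). By compactness, the convergence in (1) is uniform on every bounded range of $r-\log_2\ln T$.

Since $R_T(r)$ is nonincreasing in $r$, the upper limit of $R_T(r)/(VT)^{1/2}$ is at most $\rho_K$ when $r-\log_2\ln T\to+\infty$. On the other hand, Theorem 2.3 gives
$$\rho_K\le(1+\varepsilon)\liminf_{T\to\infty}R_T/(VT)^{1/2}+\varepsilon$$
for every $\varepsilon$. Since $R_T\le R_T(r)$, the limit in this case is $\rho_K$. This completes the proof of (1). ■

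### 3.4 Comparison with one-by-one control

*Proof of Theorem 2.2.* The first estimate in (2) follows from Theorems 2.1 and 2.3, with $\varepsilon$ equal to a large multiple of $s^{-1}\ln s$. The second follows from (13). Once the strict inequality is known, the assertions about $R_T(r_T)/R_T$ follow from (1), (2) and monotonicity in $r$.

Suppose that $\Psi_K(s)=\rho_K$ for some $s$, and take the least $K\ge2$ with this property for that $s$. Put $\rho_1=0$. Then $\rho_{K-1}<\rho_K$, because otherwise (11) would give the same property for $K-1$. Let
$$\gamma=\min\{1,(\rho_K-\rho_{K-1})/2\},\qquad\lambda=2^{-s-1},\qquad B=\exp(\lambda2^m).$$
We work in the Gaussian model with $\mu\in Q(B/4)$ and let $m\to\infty$. All constants below are independent of $m$, and all terms $o(1)$ are uniform in $\mu$. Write $W(\mu)=\max_\ell\Delta_\ell$. We shall find a fixed $m_0$ such that
$$\limsup_mG_K(m+m_0,B/4)<\rho_K.\tag{16}$$
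This is a contradiction, since the left side is at least $\Psi_K(s+m_0+1)\ge\rho_K$.

*A reserve strategy.* Use the $(e^\lambda,h,m)$-screening with a constant $h$ so large that its cost is below $\gamma/2$. Put $b=e^\lambda h$. Then apply to the survivors a nearly optimal $m_0$-stage strategy for the cube of radius $b$ centred at $c_0$.

Theorem 2.1 implies $\limsup_{m_0}G_k(m_0,b)\le\rho_k$ for each $k\le K$. If $W(\mu)>b$, at most $K-1$ alternatives survive. So for a large fixed $m_0$ this strategy has loss at most $\rho_K+1$ for all $\mu$, and at most $\rho_K-\gamma$ when $W(\mu)>b$.

*The main strategy.* Take an $m$-stage strategy with risk $\rho_K+o(1)$ on $Q(B)$. Apply it after relabelling the alternatives uniformly at random and adding one common variable $U\sim\mathcal N(0,B^{3/2})$ to all observations. This is the usual averaging over the symmetries of the problem. Call the result $\pi$. Since $B\,\mathbf P(|U|>B/4)\to0$, its loss on $Q(B/4)$ is at most $\rho_K+o(1)$.

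Suppose first that the shifted means are all equal and lie in $[-B/2,B/2]$. By the two parts of Lemma 3.2, there are constants $N$ and $\beta>0$ such that, with probability at least $1/2$, both of the following hold:

- $t_{m-N}\le1/2$;
- every alternative has received more than $\beta$ before the stage in which the total first exceeds $1/2$.

Let $a_1=1/2$ and $0<a_{n+1}\le a_n/2$ for $n=1,\dots,N$; these numbers are chosen below. Let $A_n$ be the event that some stage begins with all accumulated amounts above $\beta$ and at least $a_n$ remaining, and ends with less than $a_{n+1}$ remaining. This stage is recognized at its beginning. Let $\ell_n$ be the alternative with the largest amount in it, ties being broken by the random labels. That amount is at least $a_n/(2K)$.

On the event of probability $1/2$ above, at most $N-1$ of the numbers $1-t_i$ lie in $(0,1/2)$. So one of the $N$ intervals $[a_{n+1},a_n)$ contains none of them, and $A_n$ occurs. By symmetry, for any fixed alternative $w$, the event that $A_n$ occurs with $\ell_n=w$ for some $n$ has probability at least $1/(2K)$.

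Now let $\rho_K/2\le W(\mu)\le b$, and let $w$ be a worst alternative. Given $|U|\le B/4$, the shifted means lie within $b$ of equal ones. By (5) with $\Sigma=b^2$, the same event has probability at least $\kappa=e^{-4b^2}/(8K^2)$ for large $m$.

On $A_n$, let $t$ be the total amount before the stage in question, and let $f_\ell$ be the share of $\ell$ in it. Put
$$\bar\mu=\sum_\ell f_\ell\mu_\ell,\qquad u_n=\bar\mu-\mu_{\ell_n}.$$
If $\ell_n=w$, then $u_n\ge u_0:=\beta\rho_K/2$. Hence
$$\sum_{n=1}^N\mathbf P(A_n,\ u_n\ge u_0)\ge\kappa\qquad\text{if }\rho_K/2\le W(\mu)\le b.\tag{17}$$
The constants $N$, $\beta$, $u_0$ and $\kappa$ do not depend on the choice of the $a_n$.

*An additional look.* We define a modification $\pi_n$ of $\pi$. On $A_n$, begin the stage in question with a separate stage that gives $\ell_n$ the amount $\tau=a_n/(4K)$. Let $X$ be the shifted result. Let $S$ be the sum of the earlier shifted observations weighted by their amounts, and put
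$$t'=t+B^{-3/2},\qquad\sigma=(1/t'+1/\tau)^{-1/2},\qquad Z=\sigma(S/t'-X).$$
Here $\sigma_0\le\sigma\le1$ with $\sigma_0=(1/\beta+1/\tau)^{-1/2}$.

Given the labels and the earlier shifted history, $U$ has the law $\mathcal N((S-t\bar\mu)/t',1/t')$. So $Z$ is conditionally normal with variance 1 and mean
$$\sigma(t\bar\mu/t'-\mu_{\ell_n})=\sigma(u_n+o(1)).$$

If $Z\le z$, for a threshold $z$ chosen below, complete the stage and continue $\pi$. If $Z>z$, finish in one stage. Carry out the rest of the planned stage, but withhold an amount $\tau$ from $\ell_n$. Distribute this amount, together with everything left after the planned stage, in the proportions $f_\ell$.

The strategy $\pi_n$ has at most $m+1$ stages. On each path its loss exceeds that of $\pi$ by at most
$$\mathbf 1_{A_n}\big(-\tau u_n\mathbf 1\{Z>z\}+a_{n+1}(\mu^*-\bar\mu)\big).\tag{18}$$
Since $t(\mu^*-\bar\mu)$ is a part of the loss of $\pi$, the second term has expectation at most $a_{n+1}(\rho_K+1)/\beta$.

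Let $\Phi$ be the standard normal distribution function, let $z\ge\sigma_0u_0$, and let $m$ be large. The conditional expectation of the first term of (18) is nonpositive if $u_n\ge0$. If $u_n\ge u_0$, it is at most $-\delta_n$, where
$$\delta_n=\tau u_0\,\Phi(\sigma_0u_0/2-z).$$
If $u_n<0$, it is at most
$$\tau|u_n|\,\Phi(\sigma_0u_0/4-z-\sigma_0|u_n|)\le(\tau/\sigma_0)\,\Phi(\sigma_0u_0/4-z),$$
because $\Phi(-x-y)\le\Phi(-x)e^{-y^2/2}$ for $x,y\ge0$. The ratio of the last bound to $\delta_n$ vanishes as $z\to\infty$.

For $n=1,\dots,N$ in turn, given $a_n$, choose first a large $z$ and then a small $a_{n+1}$. For all $\mu\in Q(B/4)$ and large $m$, the expected losses then satisfy
$$L(\pi_n,\mu)\le L(\pi,\mu)-\delta_n\Big(\mathbf P(A_n,\ u_n\ge u_0)-\frac{\kappa\gamma}{4N}\Big).\tag{19}$$

*The mixture.* For a small constant $\omega>0$, use $\pi_n$ with probability $\omega/\delta_n$, the reserve strategy with probability $\omega\kappa/2$, and $\pi$ otherwise. There are three cases.

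- If $\rho_K/2\le W(\mu)\le b$, then by (17) and (19) the loss is at most $\rho_K+\omega(-\kappa+\kappa\gamma/4+\kappa/2)+o(1)$.
- If $W(\mu)>b$, it is at most $\rho_K+\omega(\kappa\gamma/4-\kappa\gamma/2)+o(1)$.
- If $W(\mu)<\rho_K/2$, it is at most $\rho_K/2$.

In the first two cases the loss is at most $\rho_K-\omega\kappa\gamma/4+o(1)$. This proves (16) and the theorem. ■

## 4. CONCLUSION

For a fixed number of alternatives, the observation of Kolnogorov and Melnikova (2007) that moderate $r$ suffices now has an exact form. Parallel processing is asymptotically free of charge precisely when the number of stages exceeds $\log_2\ln T$ by a quantity tending to infinity, however slowly. No bounded excess is enough, even with data-dependent and randomized group sizes.

For a medical trial, whose duration is $r$ courses of treatment, formula (1) gives a simple rule. Asymptotically, squaring the number of patients is compensated by one additional course, with no change in the efficiency $R_T/R_T(r)$. Theorem 2.3 is constructive and holds for finite $T$. It converts any sequential design, including a Bayes design, into a multi-stage one.

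Some questions remain open. The function $\Psi_K$ is obtained as a limit of Gaussian minimax risks, and no closed form is given. The difference $\Psi_K(s)-\rho_K$ is shown to be positive and $O(s^{-1}\ln s)$, but its exact order is not determined. The best power of $\varepsilon^{-1}$ in Theorem 2.3 is only located between $1/2$ and $1$, and the case of $K$ growing with $T$ is not treated.
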